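\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Convex priors for learning image atoms: optimal rates for a known sampling law and a barrier for an unknown one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is studied whether a variational model with a convex prior can exploit unknown, repeated image atoms in noisy and incomplete data as well as a non-convex one. The answer depends on whether the prior may know how the data are sampled.
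For any $M$ uniformly bounded candidate images and any known law of $n$ independent sampling points, a convex prior is constructed whose reconstructions are as accurate as the best candidate, up to the optimal term $O(\log M/n)$. The prior depends neither on the realized mask nor on the data. The bound holds in function space and for sub-Gaussian noise, but no efficient evaluation of the prior is claimed.
Conversely, for a least-squares data term and small Gaussian noise, two non-uniform random masks are given such that every convex prior leaves a fixed fraction of the noise variance under one of them, already for images tiled by one unknown atom. For the same images and masks, global minimizers of a suitably parametrized semi-convex model of Chambolle, Holler and Pock gain an unbounded factor. For invertible operators, the loss in prediction error caused by convexity is determined on this model up to a constant.
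\end{abstract}

\section{Introduction}

Convex variational methods are attractive in imaging for two reasons: their minimizers are global and stable, and one prior can be combined with many forward operators. Patch-based and dictionary-learning methods have a different strength. They exploit structures that repeat within an image without being told what these structures are.

Chambolle, Holler and Pock \cite{CHP} set out to combine these properties. They lift the convolutional model $u=\sum_i c_i*p_i$ to a tensor space and obtain a convex prior, which they apply to denoising, inpainting and deblurring. In their experiments a semi-convex variant is sometimes far more accurate. They attribute this to an imperfect relaxation of joint sparsity and low rank, and expect better convex priors to help. A similar gap is observed between learned convex and weakly convex regularizers \cite{Goujon1,Goujon2}. It is therefore natural to ask how good the \emph{best} convex prior is.

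The goal of this work is to answer this question in terms of the reconstruction error. We prove three results.

\emph{If the sampling law is known, convexity does not affect the rate} (Theorem \ref{thm:oracle}). Take any $M$ uniformly bounded candidate images and $n$ independent sampling points of known law. Then there is a convex prior such that, for bounded images and sub-Gaussian noise, the mean squared error with respect to that law exceeds the error of the best candidate by $O(\log M/n)$. This order is optimal in general among all estimators \cite{Tsybakov}. For $s$ off-grid copies, with bounded overlap, of $k$ unknown atoms of H\"older smoothness $\beta$ in dimension $d$, it gives the rate $(k/n)^{2\beta/(2\beta+d)}+s\log n/n$.

\emph{If it is not known, no convex prior is adequate} (Theorems \ref{thm:inpainting} and \ref{thm:condition}). We tile half of an image with $s\ge m$ copies of one unknown atom of $m$ pixels, and use least squares with Gaussian noise of small variance $\sigma^2$. For one of two fixed laws of the mask, every convex prior has mean squared error at least $10^{-4}\sigma^2$, even if its weight is tuned to the law and to the true image. For operators of condition number at most $\kappa\le\sqrt m$, the best convex prior has prediction error of exact order $\kappa^2\sigma^2s$, whereas $\sigma^2 s$ is attained if the atom is known. The lower bounds cover every convex lifting, and plug-and-play methods with a firmly nonexpansive denoiser.

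\emph{Semi-convexity removes the barrier} (Theorem \ref{thm:semiconvex}). With the singular value potential of \cite{CHP}, a box constraint and one choice of parameters, global minimizers have prediction error of order $\sigma^2s$ for every operator of norm at most one. In the inpainting example their mean squared error is of order $\sigma^2/\sqrt m$ plus an exponentially small term. Both bounds hold up to a logarithm.

Regarding existing literature, the rate $\log M/n$ is known from model aggregation. It is attained by Audibert's star algorithm \cite{Audibert}, by a two-stage procedure \cite{LM} and by $Q$-aggregation \cite{LR}, which is the closest result to Theorem \ref{thm:oracle}. None of these minimizes a data term plus a convex prior: for least squares, $Q$-aggregation adds a concave penalty that depends on the realized sampling points. Plain minimization over the convex hull of the candidates is suboptimal \cite{LM}. To our knowledge, it was not known that a convex, data-independent penalty attains the optimal rate under general random sampling. Optimal couplings of a signal with Gaussian noise, which are related to our construction, were recently used to bound Bayes risks in \cite{Info}. Convex priors for particular factorization models are studied in \cite{BMP,ROV}, optimal ones for noiseless recovery in \cite{TGV}, and non-convex recovery of an incoherent atom in \cite{Kuo}.

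Known limitations of convex priors concern combinations of given norms \cite{Oymak}, coordinate-separable penalties \cite{ZWJ}, or proportional asymptotics for random designs \cite{CM,TYR}. Salakhutdinov and Srebro \cite{SS} observed that the nuclear norm deteriorates under non-uniform sampling, and proposed to reweight it. Our lower bounds show that no other convex prior can make such an adaptation unnecessary. The two effects that we play against each other are the noise barrier and the large-signal bias in the terminology of Bellec \cite{Bellec}.

\subsection{Outline of the paper}

Section \ref{sec:ideas} explains the two main ideas informally. Section \ref{sec:continuous} constructs and analyzes the convex prior in a continuous setting. Section \ref{sec:discrete} proves the lower bounds in a discrete setting, and Section \ref{sec:semiconvex} treats the semi-convex model. Apart from Corollary \ref{cor:gap}, these two sections can be read independently of Section \ref{sec:continuous}. An appendix contains two standard probabilistic estimates. Unless stated otherwise, $C$ denotes absolute constants.

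\section{Convexity and the sampling law}\label{sec:ideas}

The prior of \cite{CHP} represents an image as $u=KC$, where $C=\sum_i c_i\otimes p_i$ and $K$ is the lifted convolution, and penalizes a mixed $\ell^1/\ell^2$ norm and the nuclear norm of $C$. After minimizing over $C$ and over a cartoon component, one obtains a problem of the form
\[ \min_u\ D(Au,f)+\lambda R(u) \]
with $R$ convex. We keep this form and let $R$ vary over all convex functionals.

\subsection{Lifting to candidate images}

Let $v_1,\dots,v_M$ be candidate images, for instance all images generated by quantized atoms, positions and amplitudes. We lift $u$ to a probability vector $\theta$ with $u=\sum_j\theta_jv_j$ and charge a linear cost $\sum_j\theta_j\psi_j$. For $\psi=0$ this is the constraint to the convex hull. It performs poorly, because a candidate in the interior of the hull is not protected against noise at all.

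For a quadratic data term, $v_j$ remains a minimizer exactly if the back-projected noise lies in $\lambda\partial R(v_j)$. We therefore choose the costs such that each set $\partial R(v_j)$ contains back-projected white noise, sampled on a random mask, with probability at least $1/M$. This probability is tiny. A concentration inequality nevertheless converts it into a guarantee that holds with high probability, at the price of an error $O(\log M/n)$.

\subsection{Two conflicting masks}

Now suppose that one half of an image is blank and fully observed, while the other half carries a texture and is sparsely observed. To suppress noise on the blank half, the prior has to be steep in the direction of every texture that could appear there. A convex prior cannot flatten again once such a texture is really present. If the two halves exchange their roles, this slope acts against only a few observed pixels and causes a large bias. Section \ref{sec:discrete} turns this into a proof for arbitrary priors by coupling the two experiments, such that the true image of each is correlated with the noise of the other.

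\section{Convex priors in a continuous setting}\label{sec:continuous}

Let $V$ be a real vector space of images, such as $L^q(\Omega)$ or $C(\overline\Omega)$, and let $A$ be a linear map from $V$ to the measurable functions on a measurable space $\X$. We observe independent pairs $(x_i,f_i)\in\X\times\R$, $i=1,\dots,n$, which need not be identically distributed. The law of $(x_1,\dots,x_n)$ is called the \emph{sampling law}, and we set
\[ \|u\|_A^2=\frac1n\sum_{i=1}^n\E\,(Au)(x_i)^2 .\]
This covers random point samples of an image or of a blurred image, as well as deterministic samples. It also covers masks that keep pixel $i$ independently with probability $\rho_i$: if the pixel is dropped, $x_i$ is a dummy point at which every $Au$ vanishes.

\subsection{The transport prior}

Fix candidates $v_1,\dots,v_M\in V$ with $|Av_j|\le1$ on $\X$, and weights $\pi_j>0$ with sum one. Let $\Theta$ be the probability simplex in $\R^M$ and $u_\theta=\sum_j\theta_jv_j$. With standard normal variables $g_i$, independent of each other and of the $x_i$, define the random linear functional
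\[ Z(u)=\sum_{i=1}^n g_i\,(Au)(x_i). \]
The following lemma is the optimality condition of semi-discrete optimal transport, see \cite{AHA}. We give the proof since ties may have positive probability.

\begin{lem}\label{lem:weights}
There is $\psi\in\R^M$ such that, for every $j$, the event $E_j=\{Z(v_j)-\psi_j=\max_l (Z(v_l)-\psi_l)\}$ has probability at least $\pi_j$.
\end{lem}
\begin{proof}
The function $\Phi(\psi)=\E\max_l(Z(v_l)-\psi_l)+\sum_l\pi_l\psi_l$ is continuous and does not change if a constant is added to all $\psi_l$. If $\min_l\psi_l=0$, then $\Phi(\psi)\ge\sum_l\pi_l\psi_l$ because $Z$ is centered. Hence $\Phi$ has a minimizer $\psi$. By dominated convergence, $(\Phi(\psi-te_j)-\Phi(\psi))/t$ tends to $\Prob(E_j)-\pi_j$ as $t\downarrow0$, and this limit is nonnegative.
\end{proof}

With these costs we define the \emph{transport prior}
\begin{equation}\label{eq:prior}
R(u)=\min\{\psi\cdot\theta : \theta\in\Theta,\ u_\theta=u\},
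\end{equation}
with $R(u)=\infty$ if there is no such $\theta$. It is convex, and polyhedral on a compact, finite-dimensional domain. It depends only on the candidates, their weights, $A$ and the sampling law. We consider the problem
\begin{equation}\label{eq:P}\tag{P}
\min_{u\in V}\ \sum_{i=1}^n D\big((Au)(x_i),f_i\big)+\lambda R(u),
\end{equation}
which has a solution whenever $D$ is continuous in its first argument.

\subsection{A comparison inequality}

The next lemma is the main step. It bounds the upper tail of a nonlinear empirical process through the lower tail of the linear process $Z$. Its product form is modeled on Maurey's property $(\tau)$ \cite{Maurey}. It replaces the usual combination of symmetrization, contraction and concentration \cite{LT}, and the negative quadratic term plays the same role as in \cite{LRS}.

\begin{lem}\label{lem:comparison}
There is an absolute constant $c_0>0$ with the following property. Let $b:\Theta\to\R$ be continuous, and let $h_\theta:\X\to[-1,1]$ be measurable and pointwise continuous in $\theta$. Let $(x_i,\Lambda_i,\ell_i)$ be independent, where $\Lambda_i\ge0$ satisfies $\E[e^{\Lambda_i^2}\mid x_i]\le2$ and $\ell_i$ is a random function on $\Theta$ with
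\[ |\ell_i(\theta)|\le\Lambda_i|h_\theta(x_i)|,\qquad |\ell_i(\theta)-\ell_i(\theta')|\le\Lambda_i|h_\theta(x_i)-h_{\theta'}(x_i)|. \]
For $c,\tau\in(0,c_0]$ set
\[ X_i(\theta)=\tau g_ih_\theta(x_i),\qquad Y_i(\theta)=c\tau\big(\E\ell_i(\theta)-\ell_i(\theta)\big)-2\tau^2\,\E h_\theta(x_i)^2 .\]
Then
\begin{equation}\label{eq:comparison}
\E\exp\Big(\max_\Theta\big(b+\textstyle\sum_iY_i\big)\Big)\cdot\E\exp\Big(-\displaystyle\max_\Theta\big(b+\textstyle\sum_iX_i\big)\Big)\le1 .
\end{equation}
\end{lem}
\begin{proof}
We first take $n=1$ and drop the index $i$. For $t\ge0$ we have $\E[e^\Lambda 1_{\Lambda\ge t}\mid x]\le2\sup_{r\ge t}e^{r-r^2}$, while $\E[e^{-|g|}1_{|g|>t}]\ge\frac12e^{-(t+1)-(t+1)^2/2}$. The ratio of these bounds is bounded in $t$. By the layer-cake formula there is thus an absolute constant $K\ge1$ such that, for all nondecreasing $F\ge0$,
\begin{equation}\label{eq:tails}
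\max\big\{F(1),\ \E[e^\Lambda F(\Lambda)\mid x]\big\}\le K\,\E[e^{-|g|}F(|g|)].
\end{equation}
We enlarge $K$ such that also $\E[(1+\Lambda^2)e^{1+\Lambda}\mid x]\le K$, and put $c_0=1/(16K)$.

Adding a constant to $b$ does not change the product in \eqref{eq:comparison}, so let $\max b=b(\theta_0)=0$. Write $h_0=h_{\theta_0}$, $d_\theta=|h_\theta-h_0|$, $q=\E h_0(x)^2$ and
\[ \Delta(x,t)=\max_\theta\big(b(\theta)+t\,d_\theta(x)\big)\in[0,2t],\qquad J=\E\big[e^{-|g|}\Delta(x,\tau|g|)\big]. \]

\emph{Second factor.} Let $\Delta_\pm(x,t)=\max_\theta(b(\theta)\pm t(h_\theta-h_0)(x))$. Both are nonnegative, and the larger one is $\Delta(x,t)$. We have $\max(b+X)=\tau gh_0(x)+\Delta_{\sign g}(x,\tau|g|)$. From $1-e^{-y}\ge ye^{-y}$ and $3\tau\le1$ we get
\[ e^{-\max(b+X)}\le e^{-\tau gh_0(x)}-e^{-|g|}\Delta_{\sign g}(x,\tau|g|). \]
The sign of $g$ is independent of $(x,|g|)$, so that
\begin{equation}\label{eq:second}
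\E e^{-\max(b+X)}\le1+\tau^2q-J/2\le\exp(\tau^2q-J/2).
\end{equation}

\emph{First factor.} Put $W=c\tau(\E\ell(\theta_0)-\ell(\theta_0))$. We use $|h_\theta^2-h_0^2|\le2d_\theta$, the inequality $b\le(2c+4\tau)b$, which holds since $b\le0$, and then \eqref{eq:tails}:
\begin{align*}
b(\theta)+Y(\theta)&\le W-2\tau^2q+c\big(b(\theta)+\tau\Lambda d_\theta(x)\big)\\
&\qquad+c\,\E\big[b(\theta)+\tau\Lambda d_\theta(x)\big]+4\tau\,\E\big[b(\theta)+\tau d_\theta(x)\big]\\
&\le W-2\tau^2q+c\,\Delta(x,\tau\Lambda)+(c+4\tau)KJ .
\end{align*}
Jensen's inequality gives $\E[\Lambda^2\mid x]\le1$, hence $(\E\ell(\theta_0))^2\le q\le1$ and $|W|+c\Delta(x,\tau\Lambda)\le1+\Lambda$. Consequently,
\[ e^{W+c\Delta(x,\tau\Lambda)}\le1+W+c^2\tau^2\big(q+\Lambda^2h_0(x)^2\big)e^{1+\Lambda}+c\,\Delta(x,\tau\Lambda)\,e^{1+\Lambda}. \]
The right-hand side has expectation at most $1+2Kc^2\tau^2q+3cKJ$. By the choice of $c_0$,
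\[ \E e^{\max(b+Y)}\le\exp\big((2Kc^2-2)\tau^2q+4(c+\tau)KJ\big)\le\exp(-\tau^2q+J/2). \]
Together with \eqref{eq:second}, this proves the case $n=1$.

\emph{General $n$.} We may take $(X_i)_i$ independent of $(Y_i)_i$. Let $F(y_1,\dots,y_n)=\exp\max(b+\sum_iy_i)$, and let $H_i$ be the harmonic mean with respect to $X_1,\dots,X_i$, that is, $H_iF=(\E_{X_1,\dots,X_i}F^{-1})^{-1}$. By the Cauchy--Schwarz inequality, a harmonic mean is the infimum of $\E[w^2F]$ over all $w$ with $\E w=1$. Therefore $\E_{Y_i}H_{i-1}F\le H_{i-1}\E_{Y_i}F$. The case $n=1$, with the other summands absorbed into $b$, now yields
\[ \E_{Y_i}H_{i-1}F(X_1,\dots,X_{i-1},Y_i,\dots,Y_n)\le H_iF(X_1,\dots,X_i,Y_{i+1},\dots,Y_n). \]
Applying this for $i=1,\dots,n$ gives $\E F(Y_1,\dots,Y_n)\le H_nF(X_1,\dots,X_n)$, which is \eqref{eq:comparison}.
\end{proof}

\subsection{Error bounds}

We assume that $D(\cdot,f)$ is convex, that each $D(0,f_i)$ is integrable, and that there are $a,B>0$ such that, almost surely and for all $i$,
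\begin{itemize}
\item[(D1)] $D(\cdot,f_i)$ is $B\Lambda_i$-Lipschitz on $[-1,1]$, where $\Lambda_i$ is a function of $f_i$ with $\E[e^{\Lambda_i^2}\mid x_i]\le2$;
\item[(D2)] $t\mapsto\E[D(t,f_i)\mid x_i]-\frac a2t^2$ is convex on $[-1,1]$.
\end{itemize}
The conditional expectation in (D2) is $B$-Lipschitz, which implies $a\le B$. We denote the expected data term by $\D(u)=\frac1n\sum_i\E D((Au)(x_i),f_i)$.

\begin{thm}\label{thm:oracle}
Let $R$ be the transport prior \eqref{eq:prior}, assume (D1) and (D2), and let $\lambda\ge3B/c_0$. For every $t>0$, with probability at least $1-e^{-t}$, every solution $\hat u$ of \eqref{eq:P} satisfies
\[ \D(\hat u)\le\min_{j}\Big\{\D(v_j)+\frac{8\lambda^2}{a}\cdot\frac{\log(1/\pi_j)+t}{n}\Big\}. \]
\end{thm}
\begin{proof}
Let $j$ attain the minimum, and write $v=v_j$, $L=\log(1/\pi_j)+t$ and $w_\theta=\frac12(u_\theta+v)$. We apply Lemma \ref{lem:comparison} with $c=3B/\lambda$, $\tau=a/(4\lambda)$ and
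\[ h_\theta=\tfrac12A(u_\theta-v),\qquad b(\theta)=-\tfrac\tau2(\psi\cdot\theta-\psi_j),\]
\[\ell_i(\theta)=\frac{D((Au_\theta)(x_i),f_i)-D((Aw_\theta)(x_i),f_i)}{3B}. \]
Its assumptions hold by (D1), because $Au_\theta=Av+2h_\theta$ and $Aw_\theta=Av+h_\theta$. Moreover,
\[ b(\theta)+\sum_iX_i(\theta)=\frac\tau2\sum_l\theta_l\Big((Z(v_l)-\psi_l)-(Z(v_j)-\psi_j)\Big) \]
has maximum zero on the event $E_j$. The second factor in \eqref{eq:comparison} is thus at least $\pi_j$, and the first is at most $1/\pi_j$. By Markov's inequality, $\max(b+\sum_iY_i)\le L$ with probability at least $1-e^{-t}$. After multiplication by $\lambda/\tau$, this says that for all $\theta$
\begin{equation}\label{eq:uniform}
n\big(\D(u_\theta)-\D(w_\theta)\big)\le3B\sum_i\ell_i(\theta)+\frac\lambda2(\psi\cdot\theta-\psi_j)+\frac{an}8\|u_\theta-v\|_A^2+\frac{4\lambda^2}aL .
\end{equation}
Now let $\hat u=u_\theta$ be a solution, with $R(\hat u)=\psi\cdot\theta$. We have $R(w_\theta)\le\frac12(\psi\cdot\theta+\psi_j)$, so comparing $\hat u$ with $w_\theta$ in \eqref{eq:P} shows that the first two terms on the right of \eqref{eq:uniform} have a nonpositive sum. By (D2),
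\[ \D(u_\theta)-\D(w_\theta)\ge\tfrac12\big(\D(u_\theta)-\D(v)\big)+\tfrac a8\|u_\theta-v\|_A^2 .\]
The quadratic terms cancel and the claim follows.
\end{proof}

\begin{rem}[Data terms]\label{rem:data}
Let $f_i=(Au)(x_i)+\xi_i$ with $|Au|\le1$, $\E[\xi_i\mid x_i]=0$ and $\E[e^{\xi_i^2/(4\sigma^2)}\mid x_i]\le2$. This includes Gaussian noise of variance $\sigma^2$. Then $D(t,f)=\frac12(t-f)^2$ satisfies (D1) and (D2) with $a=1$ and $B=C(1+\sigma)$, and $\D(w)-\D(u)=\frac12\|w-u\|_A^2$. For $\lambda=3B/c_0$, integration over $t$ gives
\begin{equation}\label{eq:ls}
\E\|\hat u-u\|_A^2\le\min_j\Big\{\|v_j-u\|_A^2+C(1+\sigma^2)\frac{1+\log(1/\pi_j)}n\Big\}.
\end{equation}
The same prior also works with $D(t,f)=|t-f|-|f|$ under arbitrarily heavy-tailed noise, provided that the conditional density of $f_i$ is bounded below on $[-1,1]$ by a positive constant.
\end{rem}

\begin{rem}[Entropy rates]
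Suppose that a class of images with $|Au|\le1$ contains an $\epsilon$-net in $\|\cdot\|_A$ with at most $e^{n\epsilon^2}$ elements, where $n\epsilon^2\ge1$. Then \eqref{eq:ls} provides a convex prior with error $C(1+\sigma^2)\epsilon^2$ on this class. This is the entropy bound of Yang and Barron \cite{YB}, and the class need not be convex.
\end{rem}

\subsection{Convolutional atoms}

We apply this to the model of \cite{CHP} with coefficient images made of Dirac peaks. Let $\Omega=[0,1]^d$ and $n\ge2$, and fix $\beta>0$, an overlap bound $\omega\ge1$ and an atom size $r\in[1/n,1]$. Denote by $\mathcal C(k,s)$ the set of images $u=\sum_{i=1}^kc_i*p_i$ on $\Omega$ with $|u|\le1$ and the following properties:
\begin{itemize}
\item $p_i=q_i(\cdot/r)$, where $q_i$ is supported in $[0,1]^d$ and lies in the unit ball of the H\"older space $C^\beta(\R^d)$;
\item the $c_i$ together consist of at most $s$ Dirac peaks in $[-1,1]^d$ with weights in $[-1,1]$, and no point lies in more than $\omega$ of the corresponding translates of $[0,r]^d$.
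\end{itemize}
The atoms need not be incoherent, and the peaks need not be random or lie on a grid.

\begin{cor}\label{cor:atoms}
Let $x_1,\dots,x_n$ be uniform on $\Omega$. There is a convex prior such that, for every continuous $u$ with $|u|\le1$ and samples $f_i=u(x_i)+\xi_i$, the least-squares reconstruction of Remark \ref{rem:data} satisfies
\[ \E\|\hat u-u\|_{L^2}^2\le\min_{1\le k\le s\le n}\Big\{2\dist_{L^2}\big(u,\mathcal C(k,s)\big)^2+C'(1+\sigma^2)\Big[\Big(\frac kn\Big)^{\frac{2\beta}{2\beta+d}}+\frac{s\log n}n\Big]\Big\}, \]
where $C'$ depends only on $d,\beta,\omega$.
\end{cor}
\begin{proof}
Let $\epsilon=(k/n)^{\beta/(2\beta+d)}$. The admissible $q_i$ have an $\epsilon$-net in the uniform norm with at most $\exp(C'\epsilon^{-d/\beta})$ elements \cite{KT}. Replacing the atoms by net elements changes an image by at most $\omega\epsilon$. Rounding the weights and positions to a grid of mesh $n^{-C'}$ then changes it by at most $1/n$. Counting also the assignments of peaks to atoms, we find that $\mathcal C(k,s)$ contains a $2(\omega\epsilon+1/n)$-net of cardinality $M_{k,s}$ with $\log M_{k,s}\le C'(k\epsilon^{-d/\beta}+s\log n)$. We take the elements of all these nets as candidates, with weights at least $1/(n^2M_{k,s})$, and apply \eqref{eq:ls}.
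\end{proof}

Treating the copies as unrelated corresponds to $k=s$. The convex model thus pays the nonparametric price only once for each distinct atom, without knowing $k$ or $s$.

\section{A barrier in a discrete setting}\label{sec:discrete}

We now turn to the simplest instance of the convolutional model: there is one atom with $m$ pixels, and the stride equals the atom size. The image domain consists of two halves $\Omega_1,\Omega_2$ with $s$ tiles each, where $s\ge\max\{m,144\}$, and has $N=2sm$ pixels. Writing the tiles as rows, we identify images with $2s\times m$ matrices, so that $c*p$ becomes $c\otimes p$. The Euclidean norm is $|\cdot|$. We set
\[ \M=\{u : \rank u\le1,\ \|u\|_\infty\le2\}. \]
The lower bounds use only the subsets $\V_j\subset\M$ of those $c\otimes p$ for which $p\in\{\pm1\}^m$, $c=\pm1$ on the tiles of $\Omega_j$, and $c=0$ on the other half.

The data are $f=Au+\sigma g$, where $A$ is an $N\times N$ matrix and $g$ is standard normal. Let $\T$ be a set-valued monotone operator on $\R^N$. A \emph{$\T$-reconstruction} is a measurable function $\hat u$ of $(u,A,g)$ such that
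\begin{equation}\label{eq:inclusion}
z:=A^T(f-A\hat u)\in\lambda\T(\hat u)\qquad\text{for some }\lambda>0.
\end{equation}
The operator $\T$ may depend on $s$, $m$ and $\sigma$ in any way.

\begin{rem}[Methods covered]
Let $R$ be a convex functional on any vector space, and let $K$ be a linear map from this space to $\R^N$. If $C$ minimizes $\frac12|AKC-f|^2+\lambda R(C)$, then $\hat u=KC$ satisfies \eqref{eq:inclusion} for the monotone operator with graph $\{(KC,z):K^*z\in\partial R(C)\}$. This includes the convex models of \cite{CHP} and every other convex lifting. If $T$ is a firmly nonexpansive denoiser, the fixed points of $w\mapsto T(w-\lambda^{-1}A^T(Aw-f))$ satisfy \eqref{eq:inclusion} with $\T=T^{-1}-I$.
\end{rem}

\subsection{Two coupled experiments}

As a first step, we construct a texture that is correlated with a given noise matrix, but hardly more with any other vector chosen from that matrix.

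\begin{lem}\label{lem:coupling}
Let $G$ be a standard normal $s\times m$ matrix, let $p$ be independent and uniform on $\{\pm1\}^m$, and put $w(G,p)=\sign(Gp)\otimes p$. Then $w=w(G,p)$ has the following properties.
\begin{enumerate}
\item[(i)] It is uniformly distributed on the sign matrices of rank one.
\item[(ii)] The minimum of two independent copies of $\ip Gw$ has expectation at least $s\sqrt m/3$.
\item[(iii)] If $(y,G)$ is independent of $p$, then $\E|\ip yw|\le(2s\,\E|y|^2)^{1/2}$.
\end{enumerate}
\end{lem}
\begin{proof}
Given $p$, the entries of $Gp$ are independent, centered and normal with variance $m$. This gives (i). It also shows that $\ip Gw=\|Gp\|_1$ has mean $s\sqrt{2m/\pi}$ and variance $(1-2/\pi)sm$. The expected minimum is at least the mean minus $(\text{variance}/2)^{1/2}$, which is at least $0.79s\sqrt m-0.43\sqrt{sm}$. This gives (ii).

For (iii), let $S=\E[ww^T\mid G]$, with $w$ regarded as a vector. Write $w=c\otimes p$, and let $w'=c'\otimes p'=w(G,p')$ for an independent copy $p'$ of $p$. Given $p$ and $p'$, the products $c_ic_i'$ are independent with mean $\frac2\pi\arcsin(\ip p{p'}/m)$, whose modulus is at most $|\ip p{p'}|/m$. Hence
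\[ \E\|S\|_F^2=\E\big[\ip c{c'}^2\ip p{p'}^2\big]\le s\,\E\ip p{p'}^2+\frac{s^2}{m^2}\E\ip p{p'}^4\le sm+3s^2\le4s^2. \]
For $e=y/|y|$, with $e=0$ if $y=0$, we get $\E\ip ew^2=\E[e^TSe]\le\E\|S\|_F\le2s$. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

In experiment $j\in\{1,2\}$, let $u_j$ be uniform on $\V_j$. Let $A_j$ be a possibly random diagonal matrix with entries in $[0,1]$ that equals the identity outside $\Omega_j$. We take $u_j$, $A_j$ and the noise $g_j$ independent. For $\T$-reconstructions $\hat u_j$, with $z_j$ as in \eqref{eq:inclusion} and $h_j=\hat u_j-u_j$, we define
\[ e_A=\max_j(\E|A_jh_j|^2)^{1/2},\qquad e_I=\max_j(\E|h_j|^2)^{1/2},\qquad\zeta=\max_j\E|\ip{z_j}{u_j}|. \]

\begin{lem}\label{lem:two}
If both experiments use the same $\T$, then
\begin{equation}\label{eq:two}
\tfrac16\,\sigma s\sqrt m\le\zeta+\sqrt{2s}\,e_A+2e_I\big(\sigma\sqrt N+e_A\big).
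\end{equation}
\end{lem}
\begin{proof}
Write $j'=3-j$. We take $A_1,A_2,g_1,g_2$ and two uniform sign vectors $p_1,p_2$ independent. Let $u_j$ be equal to $w(g_{j'}|_{\Omega_j},p_j)$ on $\Omega_j$ and zero elsewhere. Then $u_j$ is uniform on $\V_j$ and independent of $(A_j,g_j)$, so each experiment has the prescribed law.

Put $T_j=\ip{z_j}{\hat u_j-\hat u_{j'}}$. Monotonicity gives $T_1/\lambda_1+T_2/\lambda_2\ge0$. Thus at least one $T_j$ is nonnegative, whatever the parameters are. Since $z_j=A_j(\sigma g_j-A_jh_j)$ and $A_ju_{j'}=u_{j'}$,
\[ T_j=-\sigma\ip{g_j}{u_{j'}}+\ip{z_j}{u_j}+\ip{A_jh_j}{u_{j'}}+\ip{z_j}{h_j-h_{j'}}. \]
It follows that
\[ \sigma\min_j\ip{g_j}{u_{j'}}\le\sum_{j=1}^2\Big(|\ip{z_j}{u_j}|+|\ip{A_jh_j}{u_{j'}}|+|z_j|\,(|h_1|+|h_2|)\Big). \]
We take expectations. The two inner products on the left are independent, so Lemma \ref{lem:coupling}(ii) applies. The pair $(A_jh_j,g_j)$ is a function of $(A_j,g_1,g_2,p_j)$ and hence independent of $p_{j'}$, so Lemma \ref{lem:coupling}(iii) applies to the middle term. For the last term we use $(\E|z_j|^2)^{1/2}\le\sigma\sqrt N+e_A$.
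\end{proof}

\subsection{Inpainting}

Let \emph{mask $j$} keep each pixel of $\Omega_j$ independently with probability $\rho$, and keep all pixels of the other half.

\begin{thm}\label{thm:inpainting}
Let $0<\rho\le1/(50\sqrt m)$ and $0<\sigma\le1/\sqrt m$. Let $\T$ be any monotone operator, for instance the subdifferential of a convex prior. Consider $\T$-reconstructions under the two masks whose parameter $\lambda$ may depend on $j$ and on the true image, but not on the realization of the mask and the noise. Then there are $j\in\{1,2\}$ and $u\in\V_j$ such that, under mask $j$,
\[ \frac1N\,\E|\hat u-u|^2\ge10^{-4}\sigma^2 .\]
\end{thm}
\begin{proof}
Write $e_I=t\sigma\sqrt N$. We have to show that $t\ge10^{-2}$, and may assume $t\le1$.

To bound $\zeta$, we show that observing a pixel cannot increase its residual. Fix $u$, $g$ and a pixel $x\in\Omega_j$. Let $\hat u$ be the reconstruction for a mask $A$ that drops $x$, and let $\hat u'$ be the one for the same mask with $x$ added. Put $r=u_x+\sigma g_x-\hat u_x$ and $r'=u_x+\sigma g_x-\hat u'_x$. Both reconstructions use the same $\lambda$, so
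\[ 0\le\ip{z'-z}{\hat u'-\hat u}=-|A(\hat u'-\hat u)|^2+r'(r-r'), \]
and therefore $|r'|\le|r|$. The entry $(z_j)_x$ equals $r'$ if $x$ is observed, and vanishes otherwise. If $x$ is not observed, then $r=(\sigma g_j-h_j)_x$. Thus
\[ \E|(z_j)_x|=\rho\,\E|r'|\le\rho\,\E|r|\le\frac\rho{1-\rho}\,\E|(\sigma g_j-h_j)_x| .\]
Summation over the $sm$ pixels of $\Omega_j$ gives
\[ \zeta\le\frac\rho{1-\rho}\big(\sigma sm+\sqrt{sm}\,e_I\big)\le3\rho\sigma sm\le0.06\,\sigma s\sqrt m. \]
Since $e_A\le e_I$, the other two terms in \eqref{eq:two} are at most $2t\sigma s\sqrt m$ and $8t\sigma^2sm\le8t\sigma s\sqrt m$. Hence $\frac16\le0.06+10t$, which proves the claim.
\end{proof}

\begin{rem}[One mask suffices for shift-invariant priors]
Suppose that the prior is invariant under exchanging the two halves, as it is if they differ by a cyclic shift and the prior is invariant under such shifts. Then any reconstruction rule for mask $1$ defines one for mask $2$ with the same errors. The conclusion therefore holds with $j=1$.
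\end{rem}

\subsection{The price of convexity for invertible operators}

Let $\mathcal A_\kappa$ be the set of $N\times N$ matrices with singular values in $[1/\kappa,1]$. We define
\[ \mathcal E(\kappa,\sigma)=\inf_R\ \sup_{A\in\mathcal A_\kappa}\ \sup_{u\in\M}\ \inf_{\hat u}\ \E|A(\hat u-u)|^2 ,\]
where $R$ runs over all proper, convex, lower semi-continuous functionals and $\hat u$ over all $\partial R$-reconstructions. Here $\lambda$ may depend on everything, including the noise.

\begin{thm}\label{thm:condition}
For $1\le\kappa\le\sqrt m$ and $0<\sigma\le\kappa^{-2}$,
\[ 10^{-4}\kappa^2\sigma^2s\le\mathcal E(\kappa,\sigma)\le C\kappa^2\sigma^2s .\]
The lower bound holds for every monotone operator in place of $\partial R$. It uses only the images in $\V_1\cup\V_2$ and the two operators $A_j$ that multiply the pixels of $\Omega_j$ by $1/\kappa$. The upper bound is achieved by the nuclear norm with $\lambda=4\sigma\sqrt s$.
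\end{thm}
\begin{proof}
For the lower bound, write $e_A=t\kappa\sigma\sqrt s$ and assume $t\le1$. Then $e_A\le t\sigma\sqrt{sm}$ and $e_I\le\kappa e_A$. From $\ip{z_j}{u_j}=\ip{\sigma g_j-A_jh_j}{A_ju_j}$ and $|A_ju_j|=\sqrt{sm}/\kappa$ we obtain $\zeta\le\sigma\sqrt{sm}+t\sigma s\sqrt m$. Dividing \eqref{eq:two} by $\sigma s\sqrt m$ yields
\[ \tfrac16\le s^{-1/2}+t+\sqrt2\,t+4\sqrt2\,t\,\sigma\kappa^2\le\tfrac1{12}+8.1\,t, \]
so that $t\ge10^{-2}$.

The upper bound is standard. With $y=\sigma A^Tg$ and $h=\hat u-u$, monotonicity gives $|Ah|^2\le\ip{y-z}h$ for every $z\in\lambda\partial\|u\|_*$. Hence $|Ah|\le\kappa\dist(y,\lambda\partial\|u\|_*)$. Suppose that the spectral norm of $y$ is at most $\lambda$. Then this distance vanishes for $u=0$. For $u\ne0$ we take $z=\lambda u/|u|+y^\perp$, where $y^\perp$ arises from $y$ by projecting out the row and the column space of $u$. As $y-y^\perp$ is a sum of two rank-one matrices of norm at most $\lambda$, the distance is at most $3\lambda$.

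Since $\|A\|\le1$, the spectral norm of $y$ has expectation at most $\sigma(\sqrt{2s}+\sqrt m)$. By Gaussian concentration it exceeds $\lambda$ with probability at most $e^{-s}$. On that event we use $|Ah|\le\kappa(\sigma|g|+\lambda)$, which contributes at most $C\kappa^2\sigma^2$ because $N\le2s^2$.
\end{proof}

For $\kappa=\sqrt m$ the error is of order $\sigma^2N$, as it is without any regularization.

\begin{rem}[The barrier is caused by learning]
If the atom is known, the constraint to a subspace of dimension $2s$ is a convex prior with prediction error at most $2\sigma^2s$ for every $A$. If $j$ is known, the convex prior $\|A_j\cdot\|_*$ has prediction error at most $C\sigma^2s$, by the case $\kappa=1$. The factor $\kappa^2$ appears only if a convex prior has to find the atom and also to serve both operators.
\end{rem}

It also follows that the dependence on the sampling law in Theorem \ref{thm:oracle} cannot be removed.

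\begin{cor}\label{cor:gap}
Take the $M=2^{s+m}$ candidates $\V_1\cup\V_2$, least squares, and standard normal noise. There are two sampling laws, both with $n=sm(m+m^2)$, with the following property. For each of them, its transport prior achieves $\E\|\hat u-u\|_A^2\le C\log M/n$ at all candidates. In contrast, every single convex prior, with any choice of $\lambda$, has error at least $C^{-1}(\log M/n)^{2/3}$ at some candidate for one of the two laws.
\end{cor}
\begin{proof}
Let law $j$ sample each pixel of $\Omega_j$ exactly $m$ times and each other pixel exactly $m^2$ times. The first claim is \eqref{eq:ls}. Averaging the samples at each pixel turns the problem into that of Theorem \ref{thm:condition} with $\kappa=\sqrt m$ and $\sigma=1/m$, where $n\|h\|_A^2=m^2|A_jh|^2$. The error is thus at least $10^{-4}sm/n$, which is of order $(s/n)^{2/3}$.
\end{proof}

\section{The semi-convex model}\label{sec:semiconvex}

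We stay in the setting of Section \ref{sec:discrete}. The potential that is applied in \cite{CHP} to the singular values $\varsigma_i$ can be written as
\[ \phi(x)=\begin{cases}x-\frac{\delta}{2b}x^2&\text{if }0\le x\le b,\\[2pt] (1-\delta)x+\frac{\delta b}2&\text{if }x>b.\end{cases} \]
We use it without the mixed norm and the cartoon part, and add a box constraint:
\begin{equation}\label{eq:SP}\tag{SP}
\min_{\|w\|_\infty\le2}\ \tfrac12|Aw-f|^2+\lambda\sum_i\phi(\varsigma_i(w)).
\end{equation}
For $\sigma,\mu\in(0,1]$, and with the constant $C_1$ of Lemma \ref{lem:net}, we choose
\begin{equation}\label{eq:parameters}
\gamma=C_1\sigma\sqrt{s\log(N/\sigma)},\qquad\lambda=48\gamma,\qquad b=\lambda/\mu,\qquad 1-\sigma/\sqrt N\le\delta<1 .
\end{equation}
These parameters do not depend on $A$. The penalty in \eqref{eq:SP} becomes convex after adding $\frac\mu2|w|^2$, see \cite{Lewis}, so $\mu$ bounds its modulus of semi-convexity. The first part of the following proof adapts an argument for concave penalties in sparse regression \cite{ZZ}.

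\begin{thm}\label{thm:semiconvex}
Let $\hat u$ be a global minimizer of \eqref{eq:SP} with the parameters \eqref{eq:parameters}.
\begin{enumerate}
\item[(i)] For every $A$ with $\|A\|\le1$ and every $u\in\M$,
\[ \E|A(\hat u-u)|^2\le C\mu^{-1}\sigma^2s\log(N/\sigma). \]
\item[(ii)] Under mask $j$ with $\rho=1/(50\sqrt m)$, for every $u\in\V_j$,
\[ \frac1N\,\E|\hat u-u|^2\le C\,\frac{\sigma^2\log(N/\sigma)}{\mu^2\sqrt m}+CNe^{-\sqrt m/C}. \]
\end{enumerate}
\end{thm}
\begin{proof}
Let $h=\hat u-u$, so that $|h|\le4\sqrt N$. We condition on $A$ and work on the event of Lemma \ref{lem:net}. Its complement contributes at most $C\sigma^2/N$ to $\E|h|^2$.

Write $\hat u=w+e$, where $w$ collects the singular values larger than $b$, and let $r=\rank w$. We have $\frac12\min\{x,b\}\le\phi(x)\le\frac b2+(1-\delta)x$ and $(1-\delta)|u|\le2\sigma\le b/8$. Comparing $\hat u$ with $u$ in \eqref{eq:SP} therefore gives
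\[ \tfrac12|Ah|^2+\tfrac\lambda2\big(rb+\|e\|_*\big)\le\tfrac58\lambda b+\sigma\ip g{Ah}. \]
We apply Lemma \ref{lem:net} to $w-u$ and to each rank-one term of $e$. Using $\sigma|h|/N\le\gamma\le b$ and $|e|^2\le b\|e\|_*$, we get
\begin{align*}
\sigma\ip g{Ah}&\le\gamma\sqrt{r+1}\,\big(|Ah|+\gamma+2|e|\big)+2\gamma\|e\|_*\\
&\le\tfrac14|Ah|^2+3\gamma\big((r+1)b+\|e\|_*\big).
\end{align*}
Since $3\gamma=\lambda/16$, it follows that $\frac14|Ah|^2+\frac7{16}\lambda(rb+\|e\|_*)\le\frac{11}{16}\lambda b$. In particular,
\begin{equation}\label{eq:structure}
r\le1,\qquad|e|^2\le2b^2,\qquad|Ah|^2\le3\lambda b,
\end{equation}
and (i) is proved.

For (ii) it remains to bound $h$ on $\Omega_j$. After changing signs of rows and columns we may assume that $u=1$ there. Consider a $2\times2$ submatrix in $\Omega_j$ with rows $i,i'$ and columns $l,l'$. Let $\Delta$ be the corresponding minor of $\hat u$, and let $S$ be the sum of the absolute values of the four entries of $e$. The minor of $\hat u-e$ vanishes, so $|\Delta|\le2S+S^2$. As also $|\Delta|\le8$, we have $|\Delta|\le8S$. The identity
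\[ h_{il}=\Delta-\hat u_{il}h_{i'l'}+\hat u_{il'}h_{i'l}+h_{il'} \]
thus implies
\[ h_{il}^2\le C\big(h_{il'}^2+h_{i'l'}^2+h_{i'l}^2+e_{il'}^2+e_{i'l'}^2+e_{i'l}^2+e_{il}^2\big). \]
On the event of Lemma \ref{lem:paths}, we average this inequality over the observed paths of $(i,l)$ and sum over all $(i,l)$. Together with \eqref{eq:structure}, this yields $|h|^2\le C\rho^{-1}(|Ah|^2+|e|^2)\le Cb^2/\rho$. Outside this event we use $|h|^2\le16N$.
\end{proof}

For instance, let $s=m$, $\sigma=m^{-1/2}$ and $\rho=1/(50\sqrt m)$, and fix any modulus $\mu\in(0,1]$. By Theorems \ref{thm:inpainting} and \ref{thm:semiconvex}, the worst-case inpainting error of every convex prior on the two test problems exceeds that of \eqref{eq:SP} by a factor of order at least $\sqrt m/\log m$ as $m\to\infty$.

\section{Discussion}

A convex prior can exploit unknown atoms at the optimal aggregation rate if it is built for the sampling law. A convex prior that has to serve different laws can lose the entire benefit of repetition, and this cannot be repaired by a better relaxation of sparsity and rank. A fixed, arbitrarily small amount of semi-convexity does repair it on our test problems.

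The results have clear limits. They concern the reconstructed image and not the identification of the atoms, which need not be unique. The transport prior has one variable for each candidate, hence exponentially many in Corollary \ref{cor:atoms}, and it depends on $n$. Theorem \ref{thm:semiconvex} concerns global minimizers, and we do not show that the algorithm of \cite{CHP} finds them. The lower bounds concern a single convex problem with a least-squares data term. They do not apply to multi-stage methods such as refitting, nor to the uniform masks for which Theorem \ref{thm:oracle} supplies a suitable prior. It remains open which models admit a transport prior that can be evaluated in polynomial time.

\appendix
\section{Appendix: Two probabilistic estimates}

We use the notation of Section \ref{sec:discrete}.

\begin{lem}\label{lem:net}
There is an absolute constant $C_1\ge4$ such that the following holds for $\|A\|\le1$, $\sigma\in(0,1]$, $\tau=\sigma/N$ and $\gamma$ as in \eqref{eq:parameters}. With probability at least $1-4\tau^2$, all images $w$ satisfy
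\[ \sigma|\ip g{Aw}|\le\gamma\sqrt{\rank w}\,\big(|Aw|+\tau|w|\big). \]
\end{lem}
\begin{proof}
The matrices of rank at most $r$ with $|w|=1$ have a $\tau^2$-net with at most $(9/\tau^2)^{(2s+m+1)r}$ elements \cite[Lemma 3.1]{CP}. Let $t_r^2=Crs\log(1/\tau)$ with $C$ sufficiently large. By a union bound, $|\ip g{Aw_0}|\le t_r|Aw_0|$ for all $r\ge1$ and all net points $w_0$, except with probability $\tau^2$. Moreover, $\Prob(|g|>1/\tau)\le3N^2\tau^4\le3\tau^2$. Outside these events, a unit matrix $w$ of rank $r$ satisfies $|\ip g{Aw}|\le t_r(|Aw|+\tau^2)+\tau\le2t_r(|Aw|+\tau)$.
\end{proof}

An \emph{observed path} of a pixel $(i,l)\in\Omega_j$ is a triple of observed pixels $(i,l')$, $(i',l')$, $(i',l)$ in $\Omega_j$ with $i'\ne i$ and $l'\ne l$.

\begin{lem}\label{lem:paths}
Under mask $j$ with $\rho=1/(50\sqrt m)$, the following holds with probability at least $1-CNe^{-\sqrt m/C}$. Every pixel of $\Omega_j$ has at least $\rho^3sm/32$ observed paths, and every pixel belongs to at most $12\rho^2sm$ observed paths in total.
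\end{lem}
\begin{proof}
By adjusting $C$ we may assume $\rho m\ge4$. By Chernoff's inequality, with the stated probability each row of $\Omega_j$ has between $\rho m/2$ and $2\rho m$ observed pixels, and each column has between $\rho s/2$ and $2\rho s$. A pixel then occurs in each of the three positions of a path at most $4\rho^2sm$ times.

Now condition on row $i$ and column $l$, and suppose that they satisfy these bounds. The number of observed paths of $(i,l)$ is then binomial, with at least $\rho^2sm/16$ trials and success probability $\rho$. It is smaller than $\rho^3sm/32$ with probability at most $\exp(-\rho^3sm/128)$. Since $\rho^3sm\ge\sqrt m/50^3$, a union bound completes the proof.
\end{proof}

\end{document}
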